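\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NPM}{\texorpdfstring{NP$^2$M$^2$}{NP2M2}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Stability in Nonlinear Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In performative prediction, a deployed model changes the data on which its successor is trained. Zhong, Liu and Liu studied this feedback for kernel maximum margin classifiers. Their main theorem says that, for an $\varepsilon$-sensitive distribution map and balancing parameter $C$, retraining is $\varepsilon C$-Lipschitz and converges linearly when $\varepsilon C<1$. Existing proofs of such results go through the strong convexity of the objective. In this paper, we obtain the theorem, with the same constant and rate, by subtracting two stationarity equations and checking one sign. Like the original proof, ours uses the gradient of the objective at its minimizer. We show that this tacit hypothesis cannot be omitted: with data exactly on the margin, the printed statement fails on datasets of four points. We also show that, once a tie-breaking rule is added to the definition of sensitivity, the same argument proves the theorem for arbitrary distributions. A finite-sample guarantee follows in a few lines.
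\end{abstract}

\begin{keyword}
Performative Prediction \sep Performative Stability \sep Repeated Risk Minimization \sep Hinge Loss
\end{keyword}

\end{frontmatter}

\section{Introduction}

Performative prediction~\cite{PZMH} is the study of learning problems in which the data react to the model. For instance, applicants for credit adjust their features to a scoring rule, so that deploying a model $\theta$ produces a distribution $\D(\theta)$. A model is \emph{performatively stable} if it is optimal for the distribution that it produces. The usual way to look for one is repeated risk minimization (RRM), which iterates the map $G$ sending $\theta$ to the model trained on $\D(\theta)$.

Perdomo et al.~\cite{PZMH} proved that $G$ is a contraction when the loss is smooth and strongly convex and $\D$ varies slowly in Wasserstein distance. Later work treated stochastic algorithms~\cite{MPZH,DX} and neural networks~\cite{MMG}. Zhong, Liu and Liu~\cite{ZLL} considered the regularized hinge loss in a kernel feature space, in a method they call \NPM. Their main result~\cite[Theorem~2.1]{ZLL} gives linear convergence under a notion of sensitivity based on prediction errors. Its proof adapts the strong convexity argument of~\cite{PZMH}. The shortest form of that argument known to us is the one given by Hardt and Mendler-D\"unner~\cite[Section~4.1]{HM}.

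A second line of research asks how a support vector machine depends on its training distribution; see Zhang~\cite{Zhang}, Bousquet and Elisseeff~\cite{BE}, Steinwart and Christmann~\cite[Chapter~5]{SC}, and K\"ohler and Christmann~\cite{KC}. We borrow two ideas from this line, in particular from~\cite{Zhang,SC}. One is to write the minimizer as an average of feature vectors. The other, used only for finite samples, is to measure the sampling error at the population minimizer. The stability theorems there do not directly give the result of~\cite{ZLL}, whose hypothesis controls just one component of a difference of such averages.

While these methods are general, the hinge loss permits a more direct treatment. It also requires some care, since it has a corner. The proof in~\cite{ZLL} uses the gradient of the objective at its minimizer, but the existence of this gradient is not listed in the theorem. Our contributions are as follows:

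\begin{itemize}
\item We prove the main theorem of~\cite{ZLL}, with this hypothesis made explicit, by one subtraction and one sign check. The constant and the rate are unchanged, and the proof covers every distribution map for which the original proof is valid.

\item We show that the printed statement is false if the hypothesis is dropped. For arbitrary distributions, we give a sharp correction term and a tie-breaking rule that restores both conclusions.

\item We deduce a finite-sample guarantee that needs only $\varepsilon C<1$.
\end{itemize}

Section~\ref{sec:method} contains the proofs; the main theorem is complete by the end of Section~\ref{sec:main}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Performative Stability via Margin Crossings}\label{sec:method}

In this section, we first recall the model and the sensitivity condition of~\cite{ZLL}. We then prove the main theorem. Finally, we apply the same argument to data on the margin and to finite samples.

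\subsection{Problem Statement}

Let $\phi$ be a feature map into a real Hilbert space $\mathcal H$, with the bias absorbed into $\phi$ as in~\cite{ZLL}. A labeled point $(x,y)$ enters the problem only through $z=y\phi(x)$, so we regard a data distribution $P$ as the law of $z$. In order that the expectations below be defined, we always take $\ip{w}{z}$ to be integrable for each $w\in\mathcal H$. We write $\E_P[f;A]$ for $\E_P[f\mathbf 1_A]$. The averages $\frac1n\sum_i$ in~\cite{ZLL} are the case where $P$ is uniform on a dataset.

For $C>0$, the objective function and the RRM procedure are
\begin{gather}
L_P(w)=\tfrac12\|w\|^2+C\,\E_P\max(0,1-\ip{w}{z}),\\
\theta_{t+1}=G(\theta_t),\qquad G(\theta)=\arg\min_{w\in\mathcal H}L_{\D(\theta)}(w).
\end{gather}
A performatively stable model $\theta_{PS}$ is a fixed point of $G$.

We call $\D$ \emph{regular} if, for every $\theta$, the distribution $\D(\theta)$ gives no mass to the margin $\{z:\ip{G(\theta)}{z}=1\}$. This is exactly the condition for the gradient in~\cite[Eq.~(10)]{ZLL} to exist; the converse direction is checked in Section~\ref{sec:ties}. For a regular map, we can differentiate $L_{\D(\theta)}$ at $G(\theta)$ in any direction $e$ under the expectation, because the difference quotients of the hinge loss are bounded by $|\ip{e}{z}|$. The derivative vanishes at a minimum, so
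\begin{equation}\label{eq:stat}
\ip{e}{G(\theta)}=C\,\E_{\D(\theta)}\big[\ip{e}{z};\ \ip{G(\theta)}{z}<1\big].
\end{equation}

\subsection{Definition of \texorpdfstring{$\varepsilon$}{epsilon}-sensitivity}

For two deployed models $\theta,\theta'$, put
\[
P=\D(\theta),\qquad Q=\D(\theta'),\qquad u=G(\theta),\qquad v=G(\theta').
\]
When $u\ne v$, let $\theta^\sharp=(v-u)/\|v-u\|$ and
\[
h(z)=\ip{\theta^\sharp}{z},\qquad U=\{z:\ip{u}{z}<1\},\qquad V=\{z:\ip{v}{z}<1\}.
\]
In this notation, Definition~2.1 of~\cite{ZLL} reads as follows.

\begin{definition}\label{def:sens}
The map $\D$ is $\varepsilon$-sensitive if, for all $\theta,\theta'$ with $u\neq v$,
\begin{equation}\label{eq:sens}
\big|\E_P[h;V]-\E_Q[h;V]\big|\le\varepsilon\|\theta-\theta'\|.
\end{equation}
\end{definition}

\subsection{Performative Stability of \NPM}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\D$ be regular and $\varepsilon$-sensitive. Then:
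\begin{enumerate}
\item $\|G(\theta)-G(\theta')\|\le\varepsilon C\|\theta-\theta'\|$ for all $\theta,\theta'$.
\item If $\varepsilon C<1$, there is a unique performatively stable model $\theta_{PS}$, and $\|\theta_t-\theta_{PS}\|\le(\varepsilon C)^t\|\theta_0-\theta_{PS}\|$. Thus, apart from the trivial cases $\varepsilon=0$ and $\theta_0=\theta_{PS}$, for every $\delta>0$,
\[
\|\theta_t-\theta_{PS}\|\le\delta\quad\text{for}\quad t\ge\frac{\log(\delta/\|\theta_0-\theta_{PS}\|)}{\log(\varepsilon C)}.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
We may assume $u\ne v$. On $U\setminus V$ we have $\ip{u}{z}\le1\le\ip{v}{z}$, so $h\ge0$. Likewise, $h\le0$ on $V\setminus U$. Hence $h\mathbf 1_U\ge h\mathbf 1_V$. Subtracting Eq.~(\ref{eq:stat}) for $\theta$ from Eq.~(\ref{eq:stat}) for $\theta'$, with $e=\theta^\sharp$, gives
\begin{equation}\label{eq:proof}
\frac{\|v-u\|}{C}=\E_Q[h;V]-\E_P[h;U]\le\E_Q[h;V]-\E_P[h;V]\le\varepsilon\|\theta-\theta'\|.
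\end{equation}
This is part~1. If $\varepsilon C<1$, then $G$ is a contraction of the complete space $\mathcal H$, so it has a unique fixed point by Banach's theorem. Applying part~1 $t$ times with $\theta'=\theta_{PS}$ gives the rate.
\end{pf}

\paragraph{Comparison with existing proofs}
The proof in~\cite[Eqs.~(6)--(13)]{ZLL} adds two strong convexity inequalities to obtain
\begin{equation}\label{eq:old}
\|v-u\|^2\le\ip{v-u}{\nabla L_P(v)}.
\end{equation}
It then compares $\nabla L_P(v)$ with $\nabla L_Q(v)$, uses the optimality of $v$, and cancels a factor $\|v-u\|$. The shorter argument of~\cite{HM} quotes Eq.~(\ref{eq:old}) as a consequence of strong convexity and continues in the same way. For the hinge loss, both need the gradient formula and the optimality condition, that is, Eq.~(\ref{eq:stat}).

The proof above shows that Eq.~(\ref{eq:stat}) already suffices. The strong convexity of $L_P$, the passage from it to Eq.~(\ref{eq:old}), and the cancellation are all replaced by a comparison of two numbers with $1$. That comparison expresses the monotonicity of the derivative of the hinge loss. Combining monotonicity with two optimality conditions is a classical device~\cite{Minty}; the simplification is that here it can be checked on each data point by inspection.

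The computation also identifies the slack. Since $h\mathbf 1_U-h\mathbf 1_V=|h|\mathbf 1_{U\triangle V}$, the first step of Eq.~(\ref{eq:proof}) is the identity
\begin{equation}\label{eq:identity}
\E_Q[h;V]-\E_P[h;V]=\frac{\|v-u\|}{C}+\E_P\big[|h|;\,U\triangle V\big].
\end{equation}
Thus the quantity in Definition~\ref{def:sens} is the scaled distance between the retrained models, plus a nonnegative contribution from the points that cross the margin.

\paragraph{Scope}
One could instead read the gradient in~\cite{ZLL} as a name for the subgradient $w-C\,\E[z;\ip{w}{z}<1]$ and assume only the optimality inequality~\cite[Eq.~(10)]{ZLL}. For the pairs $(\theta,\theta')$ and $(\theta',\theta)$, that inequality says $\ip{\theta^\sharp}{v}\le C\,\E_Q[h;V]$ and $\ip{\theta^\sharp}{u}\ge C\,\E_P[h;U]$. The equality in Eq.~(\ref{eq:proof}) then becomes ``$\le$'', and nothing else changes. Our proof therefore applies whenever the original one does.

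\subsection{Data on the Margin}\label{sec:ties}

Finite datasets often have support vectors exactly on the margin, and Section~\ref{sec:counter} shows that Theorem~\ref{thm:main} can then fail. The points responsible are those in
\[
T=\{z:\ip{u}{z}<1=\ip{v}{z}\}.
\]
The next theorem accounts for them and assumes no regularity.

\begin{theorem}\label{thm:ties}
Let $P,Q$ be any two distributions for which $L_P,L_Q$ have minimizers $u\ne v$. For both $W=V$ and $W=V\cup T$,
\begin{equation}\label{eq:ties}
\frac{\|v-u\|}{C}\le\E_Q[h;V\cup T]-\E_P[h;W].
\end{equation}
Consequently, for an arbitrary distribution map $\D$:
\begin{enumerate}
\item If $\D$ is $\varepsilon$-sensitive, then $\|G(\theta)-G(\theta')\|\le\varepsilon C\|\theta-\theta'\|+C\,\E_Q[h;T]$ whenever $G(\theta)\ne G(\theta')$.
\item If $\D$ satisfies Definition~\ref{def:sens} with $V\cup T$ in place of $V$, then both conclusions of Theorem~\ref{thm:main} hold.
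\end{enumerate}
\end{theorem}

\begin{pf}
Let $A(w,e)=\{z:\ip{w}{z}<1\}\cup\{z:\ip{w}{z}=1,\ \ip{e}{z}<0\}$. By dominated convergence,
\begin{equation}\label{eq:onesided}
\lim_{s\downarrow0}\frac{L_P(w+se)-L_P(w)}{s}=\ip{e}{w}-C\,\E_P[\ip{e}{z};A(w,e)].
\end{equation}
At a minimizer this limit is nonnegative. Put $U'=A(u,\theta^\sharp)$ and note that $A(v,-\theta^\sharp)=V\cup T$. Then
\[
\ip{\theta^\sharp}{u}\ge C\,\E_P[h;U'],\qquad \ip{\theta^\sharp}{v}\le C\,\E_Q[h;V\cup T].
\]
As before, $\ip{u}{z}\le1\le\ip{v}{z}$ on $U'\setminus W$, and the reverse inequalities hold on $W\setminus U'$. Hence $h\mathbf 1_{U'}\ge h\mathbf 1_W$, and subtraction gives Eq.~(\ref{eq:ties}). Taking $W=V$ proves part~1. Taking $W=V\cup T$ proves the Lipschitz bound in part~2, from which convergence follows as in Theorem~\ref{thm:main}.
\end{pf}

The limits in Eq.~(\ref{eq:onesided}) for $e=w$ and $e=-w$ add up to $C\,P(\ip{w}{z}=1)$. So $L_P$ has no gradient at $w$ when the margin of $w$ carries mass. This confirms that regularity is necessary for the gradient used in~\cite{ZLL} to exist.

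\subsection{Finite-Sample Analysis}

The finite-sample statement~\cite[Theorem~2.2]{ZLL} also needs a correction. Its final inequality, $(2\varepsilon C)^t\|\theta_0-\theta_{PS}\|\le\delta$, fails for the permitted values $\varepsilon C=\delta=1/4$ and $t=\|\theta_0-\theta_{PS}\|=1$. Moreover, its success probability treats the normal approximation as exact. We therefore prove a replacement, in which $\sigma^2$ is a total variance rather than the variance in one direction.

In this subsection, $\mathcal H$ is separable and $\D$ is measurable. Given the past, we draw $n_t\ge n$ independent points from $\D(\theta_t)$, denote their empirical distribution by $P_t$, and let $\theta_{t+1}$ minimize $L_{P_t}$. Put $\xi_\theta=z\mathbf 1_{\{\ip{G(\theta)}{z}<1\}}$, and suppose that $\E\|\xi_\theta-\E\xi_\theta\|^2\le\sigma^2$ under $\D(\theta)$ for every $\theta$. For a bounded kernel $K$, one may take $\sigma^2=\sup_xK(x,x)$.

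\begin{theorem}\label{thm:finite}
Let $\D$ be regular and $\varepsilon$-sensitive, with $q=\varepsilon C\in(0,1)$. For each $t$ and each $\delta>0$:
\begin{enumerate}
\item With probability at least $1-\sigma^2/(\varepsilon^2\delta^2n_t)$,
\[
\|\theta_{t+1}-\theta_{PS}\|\le2q\max(\|\theta_t-\theta_{PS}\|,\delta).
\]
\item With probability at least $1-C^2\sigma^2/((1-q)^2\delta^2n)$,
\[
\|\theta_t-\theta_{PS}\|\le q^t\|\theta_0-\theta_{PS}\|+\delta.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Let $\eta_t=\|\E_{P_t}\xi_{\theta_t}-\E_{\D(\theta_t)}\xi_{\theta_t}\|$. Given the past, this is the norm of an average of $n_t$ independent centered vectors, so $\E\eta_t^2\le\sigma^2/n_t$. Apply Eq.~(\ref{eq:ties}) with $P=P_t$, $Q=\D(\theta_t)$ and $W=V$. Regularity gives $Q(T)=0$, and $h\mathbf 1_V=\ip{\theta^\sharp}{\xi_{\theta_t}}$. Hence $\|\theta_{t+1}-G(\theta_t)\|\le C\eta_t$, which is also true if the two minimizers coincide. By Theorem~\ref{thm:main},
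\[
\|\theta_{t+1}-\theta_{PS}\|\le q\|\theta_t-\theta_{PS}\|+C\eta_t.
\]
The bound in part~1 thus holds when $\eta_t\le\varepsilon\delta$, and Markov's inequality for $\eta_t^2$ gives the stated probability. Iterating the recursion yields $\|\theta_t-\theta_{PS}\|\le q^t\|\theta_0-\theta_{PS}\|+S_t$, where $S_t=C\sum_{s<t}q^{t-1-s}\eta_s$. By Minkowski's inequality, $\E S_t^2\le C^2\sigma^2/((1-q)^2n)$. Markov's inequality for $S_t^2$ proves part~2.
\end{pf}

Part~1 covers at once the two cases treated separately in~\cite{ZLL}, where the iterate is far from or close to $\theta_{PS}$. Part~2 does not require $2\varepsilon C<1$.

\section{Examples}\label{sec:examples}

In this section, we test the hypothesis and the constant of Theorem~\ref{thm:main} on two families that can be solved exactly.

\subsection{Failure without Regularity}\label{sec:counter}

\paragraph{Datasets}
Take $C=4$ and the linear kernel with the augmented features of~\cite{ZLL}, so that $\phi(x)=(\tilde x,\tau)\in\mathbb R^2\times\mathbb R$ for a fixed $\tau$. For a unit vector $a\in\mathbb R^2$, let $P_a$ be uniform on the four labeled points
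\[
(\tilde x,y)=(a,+1),\quad(-a,-1),\quad(-a/2,+1),\quad(a/2,-1).
\]
The corresponding values of $z$ are $(a,\pm\tau)$ and $(-a/2,\pm\tau)$, with mean $(a,0)/4$. Since $\max(0,r)\ge r$,
\[
L_{P_a}(w)\ge\tfrac12\|w\|^2+4-\ip{w}{(a,0)}=\tfrac12\|w-(a,0)\|^2+\tfrac72.
\]
Equality holds at $w=(a,0)$, where $\ip{w}{z}\in\{1,-1/2\}$. So $(a,0)$ is the unique minimizer.

\paragraph{Data distribution map}
Let $\D(\theta)=P_{a(\theta)}$, where $a(\theta)=(\cos\psi,\sin\psi)$, $\psi=\pi(1+\theta^{(1)})/2$, and $\theta^{(1)}$ is the first coordinate of $\theta$. The four points move smoothly with $\theta$, and $G(\theta)=(a(\theta),0)$.

\paragraph{Result analysis}
Let $u=G(\theta)$ and $v=G(\theta')$ be distinct. They are unit vectors, so $-1\le\ip{u}{v}<1$. Under $P$, the value of $\ip{v}{z}$ is $\ip{u}{v}$ or $-\ip{u}{v}/2$. All four points therefore lie in $V$, and $\E_P[z;V]=u/4$. Under $Q$, only the two points with $\ip{v}{z}=-1/2$ lie in $V$, and $\E_Q[z;V]=-v/4$. Hence
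\[
\E_P[h;V]-\E_Q[h;V]=\frac{\ip{v-u}{u+v}}{4\|v-u\|}=0.
\]
The map is thus $\varepsilon$-sensitive for every $\varepsilon\ge0$, including $\varepsilon=1/8$, for which $\varepsilon C=1/2$. However, $G$ exchanges $(1,0,0)$ and $(-1,0,0)$. It is not a contraction, and RRM started at either point does not converge. Both parts of~\cite[Theorem~2.1]{ZLL} fail for this map.

The step that breaks is~\cite[Eq.~(10)]{ZLL}. The vector used there as the gradient equals $v-4\E_Q[z;V]=2v$, and $\ip{v-u}{2v}=\|v-u\|^2$ is positive. Also, $C\,\E_Q[h;T]=2\ip{\theta^\sharp}{v}=\|v-u\|$. So part~1 of Theorem~\ref{thm:ties} holds with equality for $\varepsilon=0$, and its correction term is sharp.

\subsection{Sharpness of the Constant}

Suppose that $\|z\|\le\kappa$ under every $\D(\theta)$ and that $C\kappa^2<1$. Taking $w=u$ and $e=-u$ in Eq.~(\ref{eq:onesided}) gives $\|u\|^2\le C\kappa\|u\|$. Thus $\ip{u}{z}\le C\kappa^2<1$ for every trained model $u$ and every data point $z$. The map is then regular, and no point crosses the margin. By Eq.~(\ref{eq:identity}), $\D$ is $\varepsilon$-sensitive \emph{if and only if} $G$ is $\varepsilon C$-Lipschitz.

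For a concrete case, let $\mathcal H=\mathbb R$, and let $z\in\{-\kappa,\kappa\}$ have mean $\varepsilon\theta$, truncated to $[-\kappa,\kappa]$. By Eq.~(\ref{eq:stat}), $G(\theta)=C\,\E_{\D(\theta)}z$. So $\D$ is $\varepsilon$-sensitive and $G(\theta)=\varepsilon C\theta$ near $0$. Both the constant and the rate in Theorem~\ref{thm:main} are attained.

\section{Conclusion}\label{sec:conclusion}

We proved the stability theorem for \NPM{} by subtracting two stationarity equations and observing that every point crossing the margin contributes with the same sign. The theorem holds with its original constant and rate whenever the gradient used in~\cite{ZLL} exists. Without that condition it can fail, but it holds for arbitrary distributions once the points of $T$ are counted in the definition of sensitivity. Our results concern a fixed $C$. Since $\varepsilon$ is defined through $G$ and so depends on $C$, the algorithm of~\cite{ZLL}, which updates $C$ at every step, would require a separate analysis.

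\end{document}
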